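# Best-of-Both-Worlds CMDPs with Logarithmic Regret and Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic *constrained Markov decision processes* (CMDPs) with unknown transitions and bandit feedback. Existing best-of-both-worlds algorithms for this problem guarantee $\widetilde{\mathcal O}(\sqrt T)$ regret and violation even in a fully stochastic environment, where unconstrained learners attain logarithmic rates. We give a polynomial-time algorithm whose expected regret and expected violation of each constraint are $\mathcal O(\log^2T)$ on *every* feasible stochastic CMDP. It needs no Slater, uniqueness, non-degeneracy or reachability assumption. With high probability, the same algorithm retains the known $\widetilde{\mathcal O}(\sqrt T)$ guarantees for adversarial rewards and the known competitive ratios for adversarial constraints. The rate $\log^2T$ is optimal for such an algorithm. Without the adversarial guarantees, we attain the optimal rate $\log T$. When the optimal Lagrange multiplier is unique, the violation bounds also hold for the realized costs with high probability. Under non-degenerate noise, uniqueness is necessary for this.

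## 1 Introduction

An agent that acts in an unknown environment often has to respect a budget or a safety requirement while it collects reward. CMDPs (Altman, 1999) are the standard model for such tasks. In the online problem, the agent plays $T$ episodes and is evaluated by its *regret* against the best feasible policy and by its cumulative constraint *violation*.

Rewards and constraints can be *stochastic* or *adversarial*, and the agent rarely knows which case it faces. Stradi et al. (2024a) designed one algorithm for both cases under full feedback. Stradi et al. (2024b) did so under bandit feedback with `PDB-PS`, and Stradi et al. (2025) removed Slater's condition with `WC-OPS`.

All these bounds are of order $\sqrt T$ or larger in the stochastic world. Without constraints, "best of both worlds" promises more: polylogarithmic regret on stochastic instances together with $\widetilde{\mathcal O}(\sqrt T)$ regret on adversarial ones (Bubeck and Slivkins, 2012). There is a natural reason to doubt that this extends to CMDPs. An optimal policy must randomize, and its probabilities depend on unknown parameters that $t$ episodes reveal only up to $t^{-1/2}$. The learner therefore keeps making errors of that size. Logarithmic rates require these errors to cancel, in the reward and in all constraints at once.

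### 1.1 Original Contributions

We show that the stronger promise can be kept in every CMDP.

Our base learner has expected regret and expected violations at most $\mathrm{poly}(\kappa)\log T$ (Theorem 2). Here $\kappa$ is a condition number, unknown to the learner, that is finite on every feasible stochastic instance.

Our main result makes this learner robust. A meta-algorithm audits it and, if the audits keep failing, hands control to an arbitrary fallback algorithm. It takes a parameter $\Lambda\ge1$.

- On stochastic instances whose Lagrange multiplier has size at most $\Lambda$, expected regret and violations are at most $\mathrm{poly}(\kappa)\log^2T$ (Theorem 3).
- In any environment, it adds only $\widetilde{\mathcal O}(\Lambda\sqrt T)$ regret and $\widetilde{\mathcal O}(\sqrt T)$ violation to the fallback (Theorem 4).

The choice $\Lambda=\ln T$ covers every stochastic instance once $T$ is large. The table gives the resulting regret and violation rates. In it, $\rho$ is the Slater margin, and regret in the last row is against a fraction of the optimum.

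| Environment | `PDB-PS` | `WC-OPS` | This paper, with fallback `WC-OPS` |
|---|---|---|---|
| Stochastic | $\widetilde{\mathcal O}(\min\{\sqrt T/\rho^2,T^{3/4}\})$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\mathcal O(\log^2T)$ in expectation |
| Adversarial rewards | $\widetilde{\mathcal O}(\min\{\sqrt T/\rho^2,T^{3/4}\})$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |
| Adversarial constraints | $\widetilde{\mathcal O}(\sqrt T/\rho^2)$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |

To our knowledge, this combination is new even for multi-armed bandits with general constraints. Section 4.3 shows that the squared logarithm, the expectation and the factor $\Lambda$ are all unavoidable.

The results have two limitations. First, the polynomial factors in $\kappa$ and in the size of the CMDP are large and not optimized. Second, as in Stradi et al. (2024b), violations may cancel across episodes. The bound of `WC-OPS` on violation without cancellation is not inherited.

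### 1.2 Related Works

**Constraints in both worlds.** Sublinear regret and violation are incompatible under adversarial constraints (Mannor et al., 2009). This led to guarantees based on competitive ratios (Castiglioni et al., 2022; Bernasconi et al., 2024). Recent work treats corrupted constraints (Stradi et al., 2026), linear CMDPs (Yu et al., 2026) and hard constraints (Zuo and Stradi, 2026), with regret of order at least $\sqrt T$. Zuo et al. (2026) prove instance-dependent bounds in the different model of step-wise constraints.

**Logarithmic rates under constraints.** For stochastic bandits with knapsacks, such rates are known under non-degeneracy conditions (Flajolet and Jaillet, 2015; Sankararaman and Slivkins, 2021; Li et al., 2021; Kumar and Kleinberg, 2022). From this literature we take the plan of identifying the optimal support and then correcting the cumulative consumption. Rangi et al. (2019) combine polylogarithmic and adversarial guarantees for a single knapsack, where one arm is essentially optimal.

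The closest work on CMDPs is by Jiang and Ye (2024). Under Slater's condition and with a generative model, they identify an optimal basis and obtain logarithmic bounds for the averaged solution, without non-degeneracy. They extend the resulting sample complexity to finite horizons and to off- and on-policy sampling. We bound the cost of all episodes played, do not assume Slater's condition, and allow adversarial environments.

The role of dual uniqueness is known in online allocation (Vera and Banerjee, 2019; Chen and Wang, 2025). Theorem 6 adapts the former paper's argument.

**Techniques.** Testing a stochastic learner and switching on failure is due to Bubeck and Slivkins (2012). Our steering rule is a form of Blackwell (1956) approachability, close to the sum-of-squares rule of Csirik et al. (2006), and we analyze it by a drift argument in the style of Hajek (1982). We also use optimistic linear programs (Efroni et al., 2020) and reward-free exploration (Kaufmann et al., 2021).

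## 2 Problem Setting

### 2.1 Online Constrained Markov Decision Processes

We use the loop-free model. The state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$. The action space is $A$, and a fixed unknown kernel $P$ leads from each layer to the next. There are $m\ge1$ constraints. Let $\mathcal S$ be the set of pairs $(x,a)$ with $x\ne x_H$, and let $d=|X||A|+m$. The horizon $T\ge d$ is known.

Episode $t$ proceeds as follows.

1. The environment chooses a distribution, possibly depending on the past. From it, it draws rewards $r_t\in[0,1]^{\mathcal S}$ and costs $G_t\in[-1,1]^{\mathcal S\times m}$. Their conditional means are $\bar r_t$ and $\bar G_t$.
2. Without seeing them, the learner chooses a Markov policy $\pi_t$, possibly at random.
3. The learner runs $\pi_t$ and observes the trajectory and the rewards and costs on it.

We write $u_t\in[0,H]$ and $c_t\in[-H,H]^m$ for the total reward and cost of the trajectory. The instance is *stochastic* if the distribution in step 1 never changes. Its means are then $\bar r,\bar G$.

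Below, a *policy* is a Markov policy or a finite mixture of them. To play a mixture, the learner draws one component as $\pi_t$. The occupancy measure $q^\pi(x,a)$ is the probability that $\pi$ visits $(x,a)$. These measures form a polytope $\mathcal Q$, each point of which is realized by a Markov policy. We put $q_t=q^{\pi_t}$.

### 2.2 Offline CMDPs Baseline

For a stochastic instance, let $r(\pi)=\bar r^\top q^\pi$ and $g(\pi)=\bar G^\top q^\pi$. The baseline is
$$\mathrm{OPT}=\max\{r(\pi):g(\pi)\le0\}.\tag{1}$$
We assume only that (1) is feasible. A vector $\lambda\ge0$ is an *optimal multiplier* if $r(\pi)-\lambda^\top g(\pi)\le\mathrm{OPT}$ for all $\pi$.

### 2.3 Online Learning Problem

The regret against $q\in\mathcal Q$, the violation of constraint $i$, and the realized cost are
$$R_t(q)=\sum_{j\le t}\big(\bar r_j^\top q-r_j^\top q_j\big),\qquad V_{t,i}=\sum_{j\le t}[G_j^\top q_j]_i,\qquad C_t=\sum_{j\le t}c_j .$$
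When the costs are i.i.d., $R_T$ is the maximum of $R_T(q)$ subject to $\bar G^\top q\le0$. On stochastic instances,
$$\mathbb E R_T=\mathbb E\sum_{t\le T}(\mathrm{OPT}-u_t),\qquad\mathbb EV_{T,i}=\mathbb EC_{T,i}.$$
The notation $\widetilde{\mathcal O}$ hides factors polynomial in $d$ and $\ln T$. Unmarked norms are Euclidean.

### 2.4 Feasibility and Gaps

Fix a feasible stochastic instance. Let $B$ be the set of pairs visited with positive probability by *some* optimal policy. Let $J$ be the set of constraints that are slack under *some* optimal policy. The *exit probability* $\mathrm{ex}(\pi)$ is the probability that $\pi$ visits a pair outside $B$.

For $B'\subseteq\mathcal S$, a *$B'$-policy* uses only pairs of $B'$ at every state that appears in $B'$. The *restriction* of $\pi$ to $B'$ replaces, at those states, each other action by a fixed allowed one. A $B$-policy never leaves $B$, because $x_0$ and all non-terminal successors of pairs in $B$ appear in $B$. Define
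$$\Sigma=\{s\in[0,2H]^m:s_i=0\text{ for }i\notin J\},\qquad K=\{g(\pi)+s:\pi\text{ a }B\text{-policy},\ s\in\Sigma\},\qquad W=\operatorname{span}K.$$

**Lemma 1.** *There exist an optimal multiplier $\lambda$ and $\Delta\in(0,1]$ such that:*

- **(G1)** *For all $\pi$, $\mathrm{OPT}-r(\pi)+\lambda^\top g(\pi)\ge\Delta\,\mathrm{ex}(\pi)$, and the left side is zero for $B$-policies. Also $\lambda_i=0$ on $J$ and $\lambda_i\ge\Delta$ off $J$.*
- **(G2)** *Each pair of $B$ has occupancy at least $\Delta$ under some optimal policy. Each constraint of $J$ has slack at least $\Delta$ under some optimal policy.*
- **(G3)** *$K$ contains every $v\in W$ with $\|v\|\le\Delta$.*

*Moreover, $W=\mathbb R^m$ if and only if the optimal multiplier is unique.*

Fix any such $(\lambda,\Delta)$ and set
$$L=1+\|\lambda\|_1,\qquad\kappa=dL/\Delta\ge3.$$
We write $\mathrm{poly}(\kappa)$ for $\kappa^c$ with $c$ an absolute constant. If some policy satisfies every constraint with margin $\rho>0$, then (G1) gives $L\le1+H/\rho$.

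Uniqueness of the multiplier is generic. The optimal value is concave in the constraint thresholds, and the multipliers are its supergradients. They are therefore unique for almost every feasible threshold vector.

## 3 A Signed Primal-Dual Approach

### 3.1 Models and Optimistic Programs

A *model* consists of a kernel $\widehat P$, rewards $\widehat r$, costs $\widehat G$ and widths $b\in[0,1]^{\mathcal S}$. It is *valid for* $(r,G)$ if, at every pair, $\widehat P$ is within $b$ of $P$ in total variation and the entries of $\widehat r,\widehat G$ are within $2b$ of those of $r,G$. On a stochastic instance, "valid" means valid for $(\bar r,\bar G)$.

Let $\iota=64\lceil5d\ln T\rceil$. The *empirical model* of a set of episodes uses sample averages and $b=\min\{1,\sqrt{\iota/N}\}$, where $N$ counts the visits to the pair. Unvisited pairs get arbitrary admissible values and $b=1$. The *current model* is the empirical model of all past episodes.

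Given a model, let $\widehat q^\pi$ be the occupancy measure under $\widehat P$. Put
$$\widehat r(\pi)=\widehat r^\top\widehat q^\pi,\qquad\widehat g(\pi)=\widehat G^\top\widehat q^\pi,\qquad\beta(\pi)=4H\,b^\top\widehat q^\pi,\qquad w(\pi)=b^\top q^\pi .$$
The learner can compute the first three, and $\beta$ serves as an error bar.

**Lemma 2.** *If the model is valid for $(r,G)$, every policy satisfies $2w(\pi)\le\beta(\pi)\le8H^2w(\pi)$ and*
$$\|\widehat q^\pi-q^\pi\|_\infty\le w(\pi),\qquad|\widehat r(\pi)-r^\top q^\pi|\le\beta(\pi),\qquad\|\widehat g(\pi)-G^\top q^\pi\|_\infty\le\beta(\pi).$$

The *optimistic value* of a model is
$$U=\max\{\widehat r(\pi)+\beta(\pi):\ \widehat g_i(\pi)\le\beta(\pi)\ \ \forall i\},\tag{2}$$
with $U=-\infty$ if the program is infeasible. Let $\pi^U$ be a maximizer. The *candidates* at level $\theta$ are
$$\mathcal C_\theta=\{\pi:\ \widehat r(\pi)+\beta(\pi)\ge U-2\theta^2,\ \ \widehat g_i(\pi)\le\beta(\pi)+\theta^2\ \ \forall i\}.$$
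The model is *$\theta$-resolved* if (2) is feasible, $\beta(\pi^U)\le\theta^3$, and $\beta\le\theta^2$ on $\mathcal C_\theta$. A resolved model defines a *plan* $(\widehat B,\widehat J,\pi^{\rm cov})$, where
$$\widehat B=\Big\{(x,a):\max_{\pi\in\mathcal C_\theta}\widehat q^\pi(x,a)\ge\theta\Big\},\qquad\widehat J=\Big\{i:\max_{\pi\in\mathcal C_\theta}-\widehat g_i(\pi)\ge\theta\Big\}.$$
To form the *cover* $\pi^{\rm cov}$, take for each $(x,a)\in\mathcal S$ a candidate that maximizes $\widehat q^\pi(x,a)$. Restrict these policies to $\widehat B$ and mix them uniformly. All these maximizations are linear programs in $\widehat q^\pi$.

### 3.2 Base Learner

The base learner, *signed-queue policy search* (`SQ-PS`), keeps a dual vector $Y\in\mathbb R^m$. It plays two types of episode, both based on the current model.

An **exploration episode** plays a policy that maximizes $\beta$.

A **steering episode** has four steps.

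1. Compute a $\widehat B$-policy $\pi^{\rm gr}$ that minimizes $Y^\top\widehat g(\pi)$.
2. Set $s_i=2H$ if $i\in\widehat J$ and $Y_i<0$. Set $s_i=0$ otherwise.
3. Play $\pi^{\rm cov}$ or $\pi^{\rm gr}$, each with probability $1/2$.
4. Update $Y\gets Y+c_t+s$.

> **Algorithm 1: `SQ-PS`**
>
> Set $Y=0$. For epochs $k=1,2,\dots$, with $\theta=2^{-k}$:
> 1. Play exploration episodes for as long as the current model is not $\theta$-resolved.
> 2. Compute its plan at level $\theta$.
> 3. Play $\iota\theta^{-8}$ steering episodes with this plan.

The steering rule ignores rewards. By (G1), the reward of a $B$-policy is determined by its costs, so balancing the costs also controls the regret. The vector $Y$ is not projected onto the nonnegative orthant. Such a projection would turn zero-mean noise into bias.

### 3.3 Meta-Algorithm

Let $T_1=\lceil\sqrt T\rceil$ and $\Gamma=1000H^{5/2}d^{3/2}\sqrt{\iota T}$.

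> **Algorithm 2: audited `SQ-PS`**
>
> *Input:* $\Lambda\ge1$ and a fallback algorithm.
> 1. Run `SQ-PS` for $T_1$ episodes and freeze its latest plan. If there is none, go to step 3. The current model and $Y$ continue to be updated.
> 2. For rounds $n=1,2,4,\dots$ with $n\le T_1$:
>    - **(a)** Play $n$ exploration episodes. Let $\pi^{\rm aud}$ be the uniform mixture, over $(x,a)\in\mathcal S$, of policies maximizing $\widehat q^\pi(x,a)$ in the current model.
>    - **(b)** For $\tau=1,2,\dots$, let $j=\lfloor\log_2\tau\rfloor$ and $p_j=\min\{1/2,n2^{-j}\}$. With probability $p_j$ play $\pi^{\rm aud}$ (an **audit episode**). Otherwise play a steering episode. If $\tau$ is a multiple of $2T_1$ and test (3) fails, end the round.
> 3. Run the fallback on the remaining episodes.

To define the test, let $I$ be the first $\tau$ episodes of the current loop (b). Those with the same $j$ form a *block*, of current size $\tau_j$. A *probe* is an audit episode, or a steering episode whose coin selects $\pi^{\rm cov}$. Form the empirical model of the probes in each block. Average these models, including their widths, with weights $\tau_j/\tau$. Let $\widetilde U$ be the optimistic value of this *averaged model*. The test passes if
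$$\tau\widetilde U-\sum_{t\in I}u_t\le\Lambda\Gamma\qquad\text{and}\qquad\sum_{t\in I}c_{t,i}\le\Gamma\quad\forall i.\tag{3}$$

Probes have a fixed distribution within each block. As a result, the averaged model is valid for the time-averaged environment even against an adaptive adversary, and (3) certifies small regret directly.

Before the switch, Algorithm 2 solves $\mathcal O(\sqrt T+d\ln T)$ linear programs in total. All its other optimizations are dynamic programs.

### 3.4 Identification Property

On a stochastic instance, define the *defect*
$$D(\pi)=\max\{0,\ \mathrm{OPT}-r(\pi),\ \max_ig_i(\pi)\}.$$
It is convex and vanishes exactly on optimal policies. Let $\theta_0=2^{-k_0}$ be the largest power of two not exceeding $10^{-4}\kappa^{-4}$.

**Lemma 3.** *If a valid model is $\theta$-resolved with $\theta\le\theta_0$, its plan has $\widehat B=B$ and $\widehat J=J$. Moreover:*

- **(C1)** *Some $s^{\rm cov}\in\Sigma$ satisfies $\|g(\pi^{\rm cov})+s^{\rm cov}\|\le\Delta/2$.*
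- **(C2)** *The occupancy measure $q^{\rm cov}$ of the cover satisfies, for all $\pi$ and $(x,a)\in B$,*
$$q^\pi(x,a)\le2d\,q^{\rm cov}(x,a)\big(1+D(\pi)/\theta^2\big).$$

The learner thus finds the support of the whole optimal face. One optimal basis would not suffice for our audits, since an adversary could slightly improve a tied action that is rarely played.

### 3.5 Bound on the Dual Dynamics

Number the steering episodes $\sigma=1,2,\dots$, and let $Y_\sigma$ be the dual vector after $\sigma$ of them. Over these $\sigma$ episodes, let $F_\sigma$ be the sum of $\mathrm{OPT}-u_t$. Let $M_\sigma$ and $M'_\sigma$ be the sums of $c_t$ and of $u_t$, each term centered by its mean given the past and the episode's type. Write $\Pi$ for the orthogonal projection onto $W$, and $v^\perp=v-\Pi v$.

**Theorem 1.** *There is $\Psi\le\mathrm{poly}(\kappa)\iota$ such that the following holds on a feasible stochastic instance with probability at least $1-1/T$. `SQ-PS` plays at most $\mathrm{poly}(\kappa)\iota$ exploration episodes, and for all $\sigma$,*
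$$\|Y_\sigma-M_\sigma^\perp\|\le\Psi,\qquad\big|F_\sigma-(\lambda^\top\Pi M_\sigma-M'_\sigma)\big|\le\Psi.\tag{4}$$

So the dual vector and the regret stay within a logarithmic distance of zero-mean martingales.

The idea is as follows. The component $Y^\perp$ cannot be controlled and can grow like $\sqrt\sigma$, but it is pure noise. It affects the steering rule only through the model error, which decays like $1/\sqrt\sigma$. The product of the two is logarithmic, so steering still keeps $\Pi Y$ small. The learner never has to estimate $W$ or its dimension.

## 4 Theoretical Analysis

### 4.1 Stochastic Setting

**Theorem 2.** *On every feasible stochastic instance, `SQ-PS` attains*
$$\mathbb ER_T\le\mathrm{poly}(\kappa)\ln T,\qquad\max_i\mathbb EV_{T,i}\le\mathrm{poly}(\kappa)\ln T.$$
*If the optimal multiplier is unique, then also $\max_{t,i}C_{t,i}\le\mathrm{poly}(\kappa)\ln T$ with probability at least $1-1/T$.*

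Auditing costs one further logarithmic factor.

**Theorem 3.** *On every feasible stochastic instance with $L\le\Lambda$, Algorithm 2 with any fallback attains*
$$\mathbb ER_T\le\mathrm{poly}(\kappa)\ln^2T,\qquad\max_i\mathbb EV_{T,i}\le\mathrm{poly}(\kappa)\ln^2T.$$
*If the optimal multiplier is unique, then also $\max_{t,i}C_{t,i}\le\mathrm{poly}(\kappa)\ln^2T$ with probability at least $1-1/T$.*

These bounds do not depend on $\Lambda$. With $\Lambda=\ln T$, they hold on every feasible stochastic instance for $T\ge e^L$. With $\Lambda=1+H/\rho$, they hold for all $T$ on instances with Slater margin at least $\rho$.

### 4.2 Adversarial Setting

Let $T_{\rm sw}$ be the last episode before the fallback starts, or $T$ if it never starts.

**Theorem 4.** *In every environment, with probability at least $1-1/T$, Algorithm 2 satisfies*
$$R_{T_{\rm sw}}(q)\le3\Lambda\Gamma\log_2(2T),\qquad\max_iV_{T_{\rm sw},i}\le3\Gamma\log_2(2T),$$
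*simultaneously for all $q\in\mathcal Q$ with $\bar G_t^\top q\le0$ for every $t\le T_{\rm sw}$.*

We combine this with two known results. Suppose that rewards and costs are each either i.i.d. or an arbitrary fixed sequence. For adversarial costs, define the margins
$$\rho=\max_{q\in\mathcal Q}\min_{t,i}-[G_t^\top q]_i,\qquad\rho'=\max_{q\in\mathcal Q}\ \min_{t,i}\ \min_{(x,a):\,q(x,a)>0}-G_t(x,a)_i .$$
The *$\alpha$-regret* is $\alpha\max_{q\in\mathcal Q}\sum_t\bar r_t^\top q-\sum_tr_t^\top q_t$. The following hold with probability $1-\mathcal O(\delta)$, up to factors polylogarithmic in $1/\delta$.

- **(F1)** `WC-OPS` (Stradi et al., 2025, Section 4). With feasible i.i.d. costs, regret and violation are $\widetilde{\mathcal O}(\sqrt T)$. With adversarial costs and $\rho'\ge0$, the $\frac{\rho'}{1+\rho'}$-regret and the violation are $\widetilde{\mathcal O}(\sqrt T)$.
- **(F2)** `PDB-PS` (Stradi et al., 2024b, Section 4.2.1). With adversarial costs and $\rho>0$, the violation and the regret against any $q$ that is feasible in every episode are $\widetilde{\mathcal O}(\sqrt T/\rho^2)$. For $\rho<T^{-1/8}H\sqrt{112m}$ their stated bound is $\widetilde{\mathcal O}(T^{3/4})$, which implies this one.

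**Corollary 1.** *Run the fallback with $\delta=1/T$. With probability $1-\mathcal O(1/T)$, Algorithm 2 has the following guarantees.*

1. *With fallback `WC-OPS`, it satisfies (F1), with the regret and $\alpha$-regret bounds replaced by $\widetilde{\mathcal O}(\Lambda\sqrt T)$.*
2. *With fallback `PDB-PS`, adversarial costs and $\rho>0$, its violation is $\widetilde{\mathcal O}(\sqrt T/\rho^2)$. Its $\frac{\rho}{H+\rho}$-regret, and its regret against any $q$ feasible in every episode, are $\widetilde{\mathcal O}((\Lambda+\rho^{-2})\sqrt T)$.*

### 4.3 Lower Bounds

**The powers of the logarithm.** A two-armed bandit with gap $1/8$ is a CMDP with constant cost $-1$, for which $L=1$ and $\kappa=40$. Hence $\ln T$ in Theorem 2 is optimal (Lai and Robbins, 1985).

Auer and Chiang (2016) consider any learner with pseudo-regret $\mathcal O(\ln^pT)$, $p<2$, on all such bandits. For all $\alpha<1$ and $\epsilon>0$, they show that some oblivious adversary forces regret $\Omega(T^\alpha)$ with probability $\Omega(T^{-\epsilon})$. Hence $\ln^2T$ in Theorem 3 is optimal among algorithms that satisfy Corollary 1 with polylogarithmic $\Lambda$.

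**The expectation and the factor $\Lambda$.**

**Theorem 5.** *Let $0<\rho\le1/4$ and $T\ge\rho^{-2}$. There are two stochastic instances with $H=m=1$, two actions, $L=1+\frac1{2\rho}$ and $\kappa=\mathcal O(\rho^{-2})$ with the following property. Any algorithm with $\mathbb EV_{T,1}\le\sqrt T/16$ on both has, on one of them,*
$$\mathbb E\max\{R_T,0\}\ge\frac{\sqrt T}{64\rho}.$$

For such an algorithm, a regret bound that holds with probability $1-\mathcal O(1/T)$ must be $\Omega(L\sqrt T)$. So Theorem 2 cannot hold with high probability for both regret and violation. Likewise, an algorithm that satisfies Theorem 3 must pay the factor $\Lambda$ in its high-probability regret, for large $T$ and all $3\le\Lambda\le T^{c}$, where $c>0$ is an absolute constant.

**The realized costs.**

**Theorem 6.** *Consider a feasible stochastic instance whose optimal multiplier is not unique. Suppose that, for some $\nu>0$, all eigenvalues of the covariance of $c_t$ are at least $\nu$ under every Markov policy. There is $c>0$, depending on the instance, such that every algorithm satisfies*
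$$\max\Big\{\mathbb ER_T,\ \max_i\mathbb E\max\{C_{T,i},0\}\Big\}\ge c\sqrt T,$$
*even if it knows the instance.*

Under this noise condition, Theorems 2 and 6 give a dichotomy. Expected regret and expected realized excess cost can both be logarithmic exactly when the multiplier is unique.

## References

- Altman (1999). *Constrained Markov Decision Processes.*
- Auer, Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT.
- Bernasconi, Castiglioni, Celli (2024). No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bubeck, Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- Castiglioni, Celli, Marchesi, Romano, Gatti (2022). A unifying framework for online optimization with long-term constraints. arXiv:2209.07454.
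- Chen, Wang (2025). Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.
- Csirik, Johnson, Kenyon, Orlin, Shor, Weber (2006). On the sum-of-squares algorithm for bin packing. *J. ACM.*
- Efroni, Mannor, Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv preprint.
- Flajolet, Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Goldman, Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems.*
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Jiang, Ye (2024). Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
- Kaufmann, Ménard, Domingues, Jonsson, Leurent, Valko (2021). Adaptive reward-free exploration. ALT.
- Kumar, Kleinberg (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. NeurIPS.
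- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Li, Sun, Ye (2021). The symmetry between arms and knapsacks. arXiv:2102.06385.
- Mannor, Tsitsiklis, Yu (2009). Online learning with sample path constraints. *JMLR.*
- Rangi, Franceschetti, Tran-Thanh (2019). Unifying the stochastic and the adversarial bandits with knapsack. arXiv:1811.12253.
- Sankararaman, Slivkins (2021). Bandits with knapsacks beyond the worst-case. arXiv:2002.00253.
- Stradi, Germano, Genalti, Castiglioni, Marchesi, Gatti (2024a). Online learning in CMDPs: handling stochastic and adversarial constraints. ICML.
- Stradi, Lunghi, Castiglioni, Marchesi, Gatti (2024b). Best-of-both-worlds policy optimization for CMDPs with bandit feedback. arXiv preprint.
- Stradi, Chiefari, Castiglioni, Marchesi, Gatti (2025). Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114.
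- Stradi, Kalupahana, Castiglioni, Marchesi, Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- Vera, Banerjee (2019). The Bayesian prophet: a low-regret framework for online decision making. arXiv:1901.05028.
- Yu, Wei, Lee (2026). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
- Zuo, Stradi (2026). Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.
- Zuo, Stradi, Xue, Vakili (2026). Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520.

# Appendix

Appendix A collects the constants and the concentration events. Appendix B proves Lemmas 1–3, and Appendix C proves Theorem 1. Appendices D and E treat the stochastic and adversarial settings. Appendix F proves the lower bounds.

## A Dictionary

We use $H,m,|\mathcal S|\le d$ and $d,L,d/\Delta,L/\Delta\le\kappa$ throughout. Let $\ell=\iota/64$, so that $e^{-\ell}\le T^{-5d}$. For a model on a stochastic instance, define
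$$\omega=\max_\pi w(\pi),\qquad\beta_B(\pi)=8H^2\sum_{(x,a)\in B}q^\pi(x,a)\,b(x,a),\qquad\omega_0=\frac1{64\kappa^3}.$$
The following three deterministic numbers are at most $\mathrm{poly}(\kappa)\iota$:

- $\sigma_0=\sum_{k\le k_0}\iota2^{8k}$, the number of steering episodes in the first $k_0$ epochs;
- $n_0$, the least integer with $16d^3\sqrt{\iota/n_0}\le\theta_0^3/(8H^2)$;
- $n_*$, the least power of two with $74d^4\sqrt{\iota/n_*}\le\omega_0$.

**Azuma's inequality.** Consider variables bounded by $z$ in absolute value, observed in episodes of a given type. Center each by its mean given the past and the type. With probability at least $1-2T^2e^{-\ell}$, every sum of $n$ consecutive centered terms satisfies
$$|\text{sum}|\le2z\sqrt{2n\ell}\le z\sqrt{n\iota}.\tag{5}$$

**Lemma 4.** *In every environment, with probability at least $1-T^{-3}$, the following holds at every test. The averaged model is valid for $(\frac1\tau\sum_{t\in I}\bar r_t,\frac1\tau\sum_{t\in I}\bar G_t)$, and its widths satisfy, at every pair,*
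$$b\le14\sqrt{\frac{\iota}{\tau\,q^{\rm cov}}},\qquad b\le7\sqrt{\frac{\iota}{n\,q^{\rm aud}}},\tag{6}$$
*where $q^{\rm aud}$ is the occupancy measure of $\pi^{\rm aud}$.*

*Proof.* Fix a pair, the first episode of a block, and a length $\tau_j$. Let $\chi_t$ indicate that episode $t$ of the block is a probe that visits the pair. Its conditional mean is
$$\mu_j=p_jq^{\rm aud}+\tfrac{1-p_j}2q^{\rm cov},$$
which is fixed when the block starts.

Let $f_t\in[-1,1]$ be the reward of the pair, one of its costs, the indicator that its successor lies in a given set, or the constant $1$. Let $\bar f_t$ be the conditional mean of $f_t$. Given the past, $\chi_t$ is independent of $(r_t,G_t)$ and of the transition drawn at the pair. So $\chi_tf_t-\mu_j\bar f_t$ is a martingale difference, bounded by $2$, with conditional variance at most $\mu_j$. We stop the martingale if the block ends.

Put $\bar N=\tau_j\mu_j$. By Freedman's inequality, with probability at least $1-2e^{-\ell}$,
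$$\Big|\sum_t(\chi_tf_t-\mu_j\bar f_t)\Big|\le\zeta:=\sqrt{2\bar N\ell}+2\ell\le\bar N/2+3\ell .$$
There are at most $T^2d\,2^{d+1}$ such events, so all of them hold with probability at least $1-T^{-3}$.

The case $f_t=1$ gives $|N-\bar N|\le\zeta$ for the visit count $N$, so $N\ge\bar N/2-3\ell$. If $N\ge\iota$, then $\bar N\le2.1N$ and $\zeta\le3\sqrt{N\ell}$. The sample average of $f_t$ is then within $2\zeta/N\le\sqrt{\iota/N}$ of the block average of $\bar f_t$. If $N<\iota$, the width is $1$ and validity is automatic. Hence each block model is valid for its block averages. Validity of the averaged model follows by convexity.

The block width is at most $2\sqrt{\iota/\bar N}$. This is trivial if $\bar N\le4\iota$, and otherwise $N\ge\bar N/4$. Since $\tau_j\le2^j\le\tau$, we have $\sum_j\sqrt{\tau_j}\le3.5\sqrt\tau$. The averaged width is therefore at most $7\sqrt{\iota/(\tau\min_j\mu_j)}$. Finally, $\mu_j\ge q^{\rm cov}/4$, and $\mu_j\ge nq^{\rm aud}/\tau$ because $\tau\ge2n$. ∎

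**The event $\mathcal E$.** On a stochastic instance, $\mathcal E$ is the event that the following statements hold until the switch, if there is one.

1. The current model is always valid.
2. Inequality (5) holds for the sum of the current widths along the trajectory in exploration episodes.
3. Inequality (5) holds in steering episodes for each visit indicator, for $u_t$, for each $c_{t,i}$, and for $\langle\Pi Y/\|\Pi Y\|,c_t\rangle$. Here $Y$ is the value before the episode, and the last variable is $0$ if $\Pi Y=0$.
4. For Algorithm 2, the conclusion of Lemma 4 holds. Also, at all times the number of audits is at most $\iota$ plus twice the sum of the audit probabilities.

Successive observations at a pair are i.i.d. By Hoeffding's inequality for the functions $f_t$ above, item 1 fails with probability at most $2Td\,2^{d+1}e^{-\ell}$. For the audit count, $\exp(\text{count}-(e-1)\sum\text{probabilities})$ is a supermartingale, so that bound fails with probability at most $e^{-\iota}$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$.

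## B Omitted Proofs for Gaps and Identification

**Proof of Lemma 1.** Write (1) in standard form. The variables are $q,s\ge0$, subject to the flow equations and $\bar G^\top q+s=0$. A dual solution consists of $\lambda\ge0$ and a function $\psi$ on states, with $\psi(x_H)=0$, whose reduced costs
$$\phi(x,a)=\psi(x)-\sum_{x'}P(x'|x,a)\psi(x')-\bar r(x,a)+\lambda^\top\bar G(x,a)$$
are nonnegative. At a dual optimum, $\psi(x_0)=\mathrm{OPT}$.

By the theorem of Goldman and Tucker (1956), a solvable linear program has optimal primal and dual solutions in which, for each variable, exactly one of the variable and its reduced cost is positive. Take such solutions $(q^\circ,s^\circ)$ and $(\psi,\lambda)$. A positive reduced cost forces its variable to vanish in every optimal solution. Thus $q^\circ$ has support $B$ and $s^\circ$ has support $J$, while $\phi$ is positive exactly off $B$ and $\lambda$ exactly off $J$.

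Telescoping gives $\mathrm{OPT}-r(\pi)+\lambda^\top g(\pi)=\phi^\top q^\pi$. So (G1) and (G2) hold for small enough $\Delta$.

Let $\mathcal F$ be the polytope of pairs $(q,s)$ with $q\in\mathcal Q$ supported on $B$ and $s\in\Sigma$. Then $K$ is the image of $\mathcal F$ under $(q,s)\mapsto\bar G^\top q+s$. We have $q^\circ>0$ on $B$ and $0<s^\circ_i\le H$ on $J$, so $(q^\circ,s^\circ)$ is in the relative interior of $\mathcal F$. Its image $0$ is therefore in the relative interior of $K$. This gives (G3) for small enough $\Delta$.

Let $\lambda'$ be any optimal multiplier. The affine function $\mathrm{OPT}-\bar r^\top q+\lambda'^\top(\bar G^\top q+s)$ is nonnegative on $\mathcal F$ and vanishes at $(q^\circ,s^\circ)$. It therefore vanishes on $\mathcal F$. Subtracting the same identity for $\lambda$ gives $\lambda'-\lambda\perp W$. So $W=\mathbb R^m$ implies uniqueness.

Conversely, let $z\perp W$ be a unit vector. It vanishes on $J$, because $W$ contains those coordinate directions. A policy $\pi$ and its restriction $\pi'$ to $B$ can be coupled so that they agree unless $\pi$ exits. Hence
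$$\|q^\pi-q^{\pi'}\|_\infty\le\mathrm{ex}(\pi),\qquad\|g(\pi)-g(\pi')\|_\infty\le2H\,\mathrm{ex}(\pi).\tag{7}$$
Since $g(\pi')\in K$, it follows that
$$|z^\top g(\pi)|\le2H\sqrt m\,\mathrm{ex}(\pi).\tag{8}$$
By (G1), $\lambda+\epsilon z$ is another optimal multiplier for $0<\epsilon\le\Delta/(2H\sqrt m)$. ∎

We record one consequence of (G1). Moving the negative terms of $\lambda^\top g(\pi)$ to the other side gives
$$\Delta\,\mathrm{ex}(\pi)+\sum_i\lambda_i\max\{-g_i(\pi),0\}\le L\,D(\pi).$$
Therefore
$$\mathrm{ex}(\pi)\le\kappa D(\pi),\qquad|g_i(\pi)|\le\kappa D(\pi)\quad\text{for }i\notin J.\tag{9}$$

**Proof of Lemma 2.** Put $\widehat w=b^\top\widehat q^\pi$ and $w=w(\pi)$. Run $\pi$ under $P$ and $\widehat P$, with common actions and maximally coupled transitions until the trajectories separate. They separate at $(x,a)$ with probability at most $b(x,a)\min\{q^\pi(x,a),\widehat q^\pi(x,a)\}$. So they differ with probability at most $\min\{w,\widehat w\}$.

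This proves the bound on occupancy measures. It also gives $|w-\widehat w|\le H\min\{w,\widehat w\}$, so each of $w,\widehat w$ is at most $2H$ times the other. That is the claim $2w\le\beta\le8H^2w$. Finally,
$$\|\widehat g(\pi)-G^\top q^\pi\|_\infty\le\|(\widehat G-G)^\top\widehat q^\pi\|_\infty+\|G^\top(\widehat q^\pi-q^\pi)\|_\infty\le2\widehat w+2H\widehat w\le\beta(\pi).$$
The same argument applies to rewards. ∎

**Lemma 5.** *For a valid model on a feasible stochastic instance:*

1. *$\mathrm{OPT}\le U\le\mathrm{OPT}+2L\beta(\pi^U)$.*
2. *$D(\pi^U)\le2\beta(\pi^U)$, and $D\le2\theta^2+2\beta$ on $\mathcal C_\theta$.*
3. *If $\omega\le\omega_0$, then $\beta(\pi)\le\beta_B(\pi)+D(\pi)/8$ for all $\pi$.*

*Proof.* By Lemma 2, an optimal policy is feasible for (2) and has objective value at least $\mathrm{OPT}$. Lemma 2 also gives $r(\pi^U)\ge U-2\beta(\pi^U)$ and $g_i(\pi^U)\le2\beta(\pi^U)$. The same bounds hold for candidates, with an additional error of at most $2\theta^2$. This proves item 2. By (G1), $r(\pi^U)\le\mathrm{OPT}+2\|\lambda\|_1\beta(\pi^U)$, which completes item 1.

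For item 3, let $h(x)$ be the largest expected sum of widths that a policy can collect from state $x$ onward. If $x$ appears in $B$, then by (G2) some policy reaches it with probability at least $\Delta$. Hence $h(x)\le\omega/\Delta$. A trajectory first leaves $B$ at such a state, so
$$\sum_{(x,a)\notin B}q^\pi(x,a)b(x,a)\le\mathrm{ex}(\pi)\,\omega/\Delta.$$
By Lemma 2 and (9), $\beta\le\beta_B+8H^2\kappa D\omega/\Delta\le\beta_B+8\kappa^3\omega D$. ∎

**Proof of Lemma 3.** Lemma 5 gives $U\le\mathrm{OPT}+2L\theta^3\le\mathrm{OPT}+\theta^2$. Lemma 2 and Lemma 5(2) then give
$$\{\pi:D(\pi)\le\theta^2\}\subseteq\mathcal C_\theta\subseteq\{\pi:D(\pi)\le4\theta^2\}.\tag{10}$$
All estimates for candidates have error at most $\theta^2$. Put $\epsilon=4\kappa\theta^2$. By (9), each candidate has $\mathrm{ex}\le\epsilon$, $g_i\le\epsilon$ for all $i$, and $g_i\ge-\epsilon$ for $i\notin J$.

For a pair outside $B$ or a constraint outside $J$, the maximum that defines the plan is at most $\epsilon+\theta^2<\theta$. For a pair in $B$ or a constraint in $J$, it is at least $\Delta-\theta^2\ge\theta$, by (G2) and (10). So $\widehat B=B$ and $\widehat J=J$.

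By (7), $g_i(\pi^{\rm cov})\le3H\epsilon$ for all $i$, and $g_i(\pi^{\rm cov})\ge-3H\epsilon$ for $i\notin J$. Take $s_i^{\rm cov}=\max\{-g_i(\pi^{\rm cov}),0\}$ on $J$. Then $\|g(\pi^{\rm cov})+s^{\rm cov}\|\le3H\sqrt m\,\epsilon\le\Delta/2$, which is (C1).

Fix $(x,a)\in B$ and let $p=\max\{q^\pi(x,a):D(\pi)\le\theta^2\}\ge\Delta$. By (10) and (7), the component of the cover chosen for $(x,a)$ visits it with probability at least $p-2\theta^2-\epsilon\ge p/2$. So $q^{\rm cov}(x,a)\ge p/(2d)$. Now mix an arbitrary $\pi$, with weight $\gamma=(1+D(\pi)/\theta^2)^{-1}$, and an optimal policy. The mixture has defect at most $\theta^2$, so $\gamma q^\pi(x,a)\le p$. This gives (C2). ∎

## C Analysis of the Dual Dynamics

Throughout this section we work on $\mathcal E$.

**Lemma 6.** *After $n$ exploration episodes, interleaved with any others, the current model has $\omega\le16d^3\sqrt{\iota/n}$.*

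*Proof.* At an exploration episode $t$, Lemma 2 gives $\omega\le\frac12\beta(\pi_t)\le4H^2w(\pi_t)$. At the $j$-th exploratory visit to a pair, its width is at most $\sqrt{2\iota/j}$. By Cauchy–Schwarz, the widths along the $n$ trajectories sum to at most $2\sqrt{2\iota dHn}\le3d\sqrt{\iota n}$. By (5), the sum of $w(\pi_t)$ over these episodes is at most $4d\sqrt{\iota n}$. The claim follows because $\omega$ never increases. ∎

**Lemma 7.** *After $\sigma\ge\sigma_0$ steering episodes, the current model has $\beta_B\le\varepsilon_\sigma:=32\kappa^4\sqrt{\iota/\sigma}$ for all policies. Moreover, `SQ-PS` plays at most $n_0$ exploration episodes.*

*Proof.* At least half of the $\sigma$ steering episodes use a plan of level at most $\theta_0$. By (G2) and (C2), such a plan has $q^{\rm cov}\ge\Delta/(2d)\ge1/(2\kappa)$ on $B$. By (5), each pair of $B$ has at least
$$\frac\sigma{8\kappa}-\sqrt{\sigma\iota}\ge\frac\sigma{16\kappa}$$
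visits, where we used $\sigma\ge\iota\theta_0^{-8}$. So $\beta_B\le32H^3\sqrt{\kappa\iota/\sigma}\le\varepsilon_\sigma$.

Suppose that $n_0$ exploration episodes have been played. Then $\omega\le\theta_0^3/(8H^2)\le\omega_0$. We show that every later check finds the model resolved. Program (2) is feasible by Lemma 5.

In an epoch $k\le k_0$, the bound $\beta\le8H^2\omega\le\theta_0^3$ suffices. In an epoch $k>k_0$, the previous epoch is complete. So $\sigma\ge\max\{\sigma_0,\iota(2\theta)^{-8}\}$, and $\beta_B\le512\kappa^4\theta^4\le\theta^3/2$. Lemma 5 now gives
$$\beta(\pi^U)\le\frac{\theta^3}2+\frac{\beta(\pi^U)}4,\qquad\beta\le\frac{\theta^3}2+\frac{\theta^2}4+\frac\beta4\quad\text{on }\mathcal C_\theta.$$
Hence $\beta(\pi^U)\le\theta^3$, and $\beta\le\theta^2$ on $\mathcal C_\theta$. ∎

**Proof of Theorem 1.** Lemma 7 bounds the exploration. It remains to prove (4).

The increments of $Y$ have norm at most $3H\sqrt m\le3\kappa^2$. The conditional mean of the $\sigma$-th increment is
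$$v_\sigma=\tfrac12g(\pi^{\rm cov})+\tfrac12g(\pi^{\rm gr})+s,$$
and $Y_\sigma=M_\sigma+\sum_{j\le\sigma}v_j$. By (5),
$$\|M_\sigma\|\le H\sqrt{m\sigma\iota},\qquad|M'_\sigma|\le H\sqrt{\sigma\iota}.\tag{11}$$

*The component orthogonal to $W$.* By Lemma 3, $v_\sigma\in K\subseteq W$ for $\sigma>\sigma_0$. Hence, for all $\sigma$,
$$\|Y_\sigma^\perp-M_\sigma^\perp\|\le3\kappa^2\sigma_0.\tag{12}$$
For $\sigma\ge\sigma_0$ we have $\sqrt m\,\varepsilon_\sigma\le32\kappa^5\theta_0^4\le\Delta/16$. Together with (11) and (12), this gives
$$\sqrt m\,\varepsilon_\sigma\|Y_\sigma^\perp\|\le\Xi:=32\kappa^6\iota+3\kappa^2\sigma_0.\tag{13}$$

*The component in $W$.* Put $Z_\sigma=\Pi Y_\sigma$ and $z_0=16\kappa(\Xi+5\kappa^4)$. For $\sigma\le\sigma_0$ we have $\|Z_\sigma\|\le3\kappa^2\sigma_0\le z_0$.

Suppose that $\|Z_\sigma\|>z_0$, so $\sigma>\sigma_0$. By (G3), there are a $B$-policy $\pi'$ and $s'\in\Sigma$ with $g(\pi')+s'=-\Delta Z_\sigma/\|Z_\sigma\|$. Every $B$-policy has $\beta\le\beta_B\le\varepsilon_\sigma$, so the next greedy policy satisfies
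$$\langle Y_\sigma,g(\pi^{\rm gr})\rangle\le\langle Y_\sigma,g(\pi')\rangle+2\sqrt m\,\varepsilon_\sigma\|Y_\sigma\|.$$
The next slack vector minimizes $\langle Y_\sigma,\cdot\rangle$ over $\Sigma$. Thus $\langle Y_\sigma,s\rangle\le\frac12\langle Y_\sigma,s^{\rm cov}+s'\rangle$.

The vectors $v_{\sigma+1}$, $g(\pi^{\rm cov})+s^{\rm cov}$ and $g(\pi')+s'$ all lie in $W$. Their inner products with $Y_\sigma$ therefore equal those with $Z_\sigma$. Using (C1) and (13),
$$\langle Z_\sigma,v_{\sigma+1}\rangle\le\frac\Delta4\|Z_\sigma\|-\frac\Delta2\|Z_\sigma\|+\sqrt m\,\varepsilon_\sigma\big(\|Z_\sigma\|+\|Y_\sigma^\perp\|\big)\le-\frac{3\Delta}{16}\|Z_\sigma\|+\Xi.$$
Now apply $\|Z+y\|\le\|Z\|+\langle Z,y\rangle/\|Z\|+\|y\|^2/(2\|Z\|)$. By the choice of $z_0$,
$$\|Z_{\sigma+1}\|\le\|Z_\sigma\|-\frac\Delta8+\Big\langle\frac{Z_\sigma}{\|Z_\sigma\|},\,M_{\sigma+1}-M_\sigma\Big\rangle.$$
An excursion above $z_0$ starts at height at most $z_0+3\kappa^2$. By (5), its height after $n$ further steps is at most
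$$z_0+3\kappa^2-\frac{n\Delta}8+\kappa^2\sqrt{n\iota}\le z_0+3\kappa^2+2\kappa^5\iota.$$
With (12), this proves the first bound in (4).

*The regret.* For $\sigma>\sigma_0$, the learner plays a $B$-policy and $\lambda^\top s=0$. By (G1), the conditional mean of $\mathrm{OPT}-u_t$ is then $-\lambda^\top v_\sigma$. Hence $F_\sigma$ is within $\mathrm{poly}(\kappa)\sigma_0$ of
$$-\lambda^\top(Y_\sigma-M_\sigma)-M'_\sigma=\lambda^\top\Pi M_\sigma-M'_\sigma-\lambda^\top(Y_\sigma-M_\sigma^\perp).$$
The second bound follows from the first after enlarging $\Psi$. ∎

**Remark 1.** Suppose that $T_1>n_0+\sigma_0$. On $\mathcal E$, Algorithm 2 then freezes a plan from an epoch $k>k_0$. The proofs of (4) and of the first claim in Lemma 7 use only the guarantees of Lemma 3 for the plans, and they allow other episodes to be interleaved. So (4) also holds for Algorithm 2 on $\mathcal E$.

## D Analysis in the Stochastic Setting

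**Lemma 8.** *Suppose that, on $\mathcal E$, (4) holds and at most $N$ episodes are not steering episodes, where $N$ is deterministic. Then $\mathbb ER_T$ and all $\mathbb EV_{T,i}$ are at most $HN+\Psi+\mathrm{poly}(\kappa)$. If the optimal multiplier is unique, then $\max_{t,i}C_{t,i}\le HN+\Psi$ on $\mathcal E$.*

*Proof.* Let $\sigma(t)$ count the steering episodes up to $t$. Slack vectors are nonnegative, so on $\mathcal E$,
$$C_{t,i}\le Y_{\sigma(t),i}+HN\le[M^\perp_{\sigma(t)}]_i+\Psi+HN,$$
$$\sum_{t\le T}(\mathrm{OPT}-u_t)\le\lambda^\top\Pi M_{\sigma(T)}-M'_{\sigma(T)}+\Psi+HN.$$
Each of $M_{\sigma(T)}$ and $M'_{\sigma(T)}$ is a sum over $t\le T$ of terms with zero mean given the past and the type of episode $t$. Both therefore have mean zero, and $\lambda$ and $\Pi$ are deterministic. Outside $\mathcal E$, the two inequalities fail by at most $\mathrm{poly}(\kappa)T$, and this has probability at most $1/T$. Taking expectations proves the first claim. If the multiplier is unique, then $M^\perp=0$ by Lemma 1. ∎

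**Proof of Theorem 2.** Apply Lemma 8 with $N=n_0$. ∎

**Proof of Theorem 3.** Put $N_{\rm aud}=4n_*\log_2(2T)+\iota$. We may assume that
$$\sqrt T>n_0+\sigma_0+n_*+2\Psi+HN_{\rm aud}.\tag{14}$$
Otherwise $\sqrt T\le\mathrm{poly}(\kappa)\ln^2T$, so $T\le\mathrm{poly}(\kappa)$ and the trivial bound $HT$ suffices.

Work on $\mathcal E$. By Remark 1, (4) holds and the frozen plan has a level $\theta\le\theta_0$. The epoch before it was completed, so $\iota(2\theta)^{-8}\le T_1$.

In round $n$, the audit probabilities sum to at most $n$ per block, and there are at most $\log_2(2T)$ blocks. Rounds $n\le n_*$ therefore contain at most $N_{\rm aud}$ audits in total. We show that, if round $n_*$ is reached, all its tests pass.

*Step 1: the averaged model has $\omega\le\omega_0$.* Let $\omega'=16d^3\sqrt{\iota/n_*}$ and $p^*(x,a)=\max_\pi q^\pi(x,a)$. By Lemmas 2 and 6, $q^{\rm aud}\ge(p^*-2\omega')/d$. At a pair with $p^*>4\omega'$, this gives $q^{\rm aud}\ge p^*/(2d)$, so (6) yields $p^*b\le10\sqrt{d\iota/n_*}$. At any other pair, $p^*b\le4\omega'$. Summing over pairs,
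$$\omega\le\sum_{x,a}p^*(x,a)b(x,a)\le74d^4\sqrt{\iota/n_*}\le\omega_0.$$

*Step 2: its optimistic value is close to $\mathrm{OPT}$.* Use (C2), (6) and $\sum_{x,a}\sqrt{q^{\rm cov}(x,a)}\le\sqrt{dH}$ to get
$$\beta_B(\pi)\le\eta\big(1+D(\pi)/\theta^2\big),\qquad\eta:=224H^{5/2}d^{3/2}\sqrt{\iota/\tau}.$$
Since $\tau\ge T_1$, we have $\sqrt{\iota/\tau}\le16\theta^4$, so $\eta\le3584\kappa^4\theta^4\le\theta^2/8$. Applying Lemma 5 to the averaged model gives
$$\beta(\pi^U)\le\eta+D(\pi^U)/4\le\eta+\beta(\pi^U)/2.$$
Hence $\beta(\pi^U)\le2\eta$, and $\tau(\widetilde U-\mathrm{OPT})\le4L\eta\tau\le0.9L\Gamma$.

*Step 3: the test passes.* Apply (4) and (11) at both ends of $I$, and charge $H$ to each audit. By (14), both $\sum_{t\in I}c_{t,i}$ and $L^{-1}\sum_{t\in I}(\mathrm{OPT}-u_t)$ are at most
$$2H\sqrt{m\iota T}+2\Psi+HN_{\rm aud}\le0.1\Gamma.$$
Together with Step 2 and $L\le\Lambda$, this proves (3).

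Since $n_*\le T_1$, on $\mathcal E$ the algorithm never goes beyond round $n_*$ and never switches. Lemma 8 applies with $N=n_0+2n_*+N_{\rm aud}\le\mathrm{poly}(\kappa)\ln^2T$. ∎

## E Analysis in the Adversarial Setting

**Proof of Theorem 4.** Work on the event of Lemma 4, and fix $q$ as in the statement. At any test, $q$ satisfies the constraints averaged over $I$. By Lemma 2, its policy is feasible for (2) in the averaged model, and $\sum_{t\in I}\bar r_t^\top q\le\tau\widetilde U$. A passed test therefore implies
$$\sum_{t\in I}(\bar r_t^\top q-u_t)\le\Lambda\Gamma,\qquad\sum_{t\in I}c_{t,i}\le\Gamma.$$
Each round has at most $3T_1$ episodes that are not covered by its last passed test. There are at most $\log_2(2T)$ rounds, preceded by $T_1$ episodes. Since $4HT_1\le\Gamma$, the two sums over all $t\le T_{\rm sw}$ are at most $2\Lambda\Gamma\log_2(2T)$ and $2\Gamma\log_2(2T)$.

Given the past, $(r_t,G_t)$ and $\pi_t$, the means of $u_t$ and $c_t$ are $r_t^\top q_t$ and $G_t^\top q_t$. By Azuma's inequality, replacing the realized values by these means changes every partial sum by at most $H\sqrt{\iota T}\le\Gamma$. The total failure probability is below $1/T$. ∎

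**Proof of Corollary 1.** Split each sum at $T_{\rm sw}$. Conditionally on the past, (F1) or (F2) applies to the remaining episodes. The margins on those episodes are at least the margins over the whole horizon. Theorem 4 bounds the violation of the first part, and its regret against feasible comparators.

For the $\alpha$-regret, let $q^\diamond$ attain the relevant margin and let $q\in\mathcal Q$ be arbitrary. Put $\widetilde q=\alpha q+(1-\alpha)q^\diamond$. In every episode, the costs of $q$ are at most $H$. Those of $q^\diamond$ are at most $-H\rho'$ in item 1 and $-\rho$ in item 2. With the stated values of $\alpha$, the point $\widetilde q$ is thus feasible in every episode. Also $\bar r_t^\top\widetilde q\ge\alpha\bar r_t^\top q$. Apply Theorem 4 to $\widetilde q$ on the first part. On the second part, use (F1) in item 1, and apply (F2) to $\widetilde q$ in item 2. ∎

## F Omitted Proofs for the Lower Bounds

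**Proof of Theorem 5.** Action 1 has reward $1$ and action 2 has reward $0$. Their costs take values in $\{-1,1\}$, with means $\rho-\epsilon$ and $-\rho-\epsilon$. The two instances have $\epsilon=0$ and $\epsilon=1/(2\sqrt T)\le\rho/2$.

The optimal policy plays action 1 with probability $p_\epsilon=(\rho+\epsilon)/(2\rho)\in[1/2,3/4]$. Lemma 1 holds with $\lambda=1/(2\rho)$ and $\Delta=\rho/2$. Writing $N=\sum_tq_t(x_0,1)$, we have
$$R_T=Tp_\epsilon-N,\qquad\mathbb EV_{T,1}=-2\rho\,\mathbb ER_T.$$

The Bernoulli parameters of the costs lie in $[5/16,5/8]$, and they differ by $1/(4\sqrt T)$ between the instances. Using $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the two laws of the history is at most $0.3$. By Pinsker's inequality, their total variation distance is below $1/2$.

The two values of $Tp_\epsilon$ differ by $\sqrt T/(4\rho)$. The two values of $\mathbb E|R_T|$ therefore sum to at least $\sqrt T/(8\rho)$, and one of them is at least $\sqrt T/(16\rho)$. On that instance, the hypothesis gives $\mathbb ER_T\ge-\sqrt T/(32\rho)$. The claim follows from $\max\{R_T,0\}=(|R_T|+R_T)/2$. ∎

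**Proof of Theorem 6.** Let $\varepsilon\ge0$ be the maximum in the statement. Summing (G1) over the episodes gives
$$\Delta\,\mathbb E\sum_t\mathrm{ex}(\pi_t)\le\mathbb ER_T+\lambda^\top\mathbb EC_T.$$
Split each $C_{T,i}$ into its positive and negative parts, and use $\lambda_i\ge\Delta$ off $J$. This yields
$$\mathbb E\sum_t\mathrm{ex}(\pi_t)+\sum_{i\notin J}\mathbb E\max\{-C_{T,i},0\}\le L\varepsilon/\Delta\le\kappa\varepsilon.$$

By Lemma 1, there is a unit vector $z\perp W$, and it vanishes on $J$. Consider the martingale $S=\sum_{t\le T}z^\top(c_t-g(\pi_t))$. The last display and (8) give
$$\mathbb E|S|\le\mathbb E|z^\top C_T|+2H\sqrt m\,\mathbb E\sum_t\mathrm{ex}(\pi_t)\le(m+\kappa+2H\sqrt m\,\kappa)\,\varepsilon.$$
The noise assumption gives $\mathbb ES^2\ge\nu T$. Integrating Azuma's tail bound gives $\mathbb ES^4=\mathcal O(H^4m^2T^2)$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}=\Omega\Big(\frac{\nu^{3/2}\sqrt T}{H^2m}\Big).$$
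Comparing the two bounds on $\mathbb E|S|$ proves $\varepsilon\ge c\sqrt T$. ∎
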